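# Lower Bounds for Pivot-Based Weak-Instrument Robust Tests in Two-Sample Summary-Data Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

To test for no causal effect in two-sample Mendelian randomization, the mrAR, mrK and mrCLR tests of Wang and Kang standardize each study by its own covariance matrix. With $L$ strong instruments and proportional covariances, mrCLR needs an outcome sample smaller than that of mrAR by a factor of order $\sqrt L$. We show that a slight mismatch between the covariances can remove this advantage, and that no other standardization recovers more than a logarithmic part of it. We work in the Gaussian model with known covariances and let $L\to\infty$. Power is evaluated in the worst case over covariances that are proportional up to a factor $\kappa$, with no bound on their condition numbers.

For each fixed $\kappa>1$, a test that uses the outcome study only through a pivot saves at most a factor of order $\sqrt{\log L}$ over mrAR. A pivot is any statistic, possibly nonlinear or randomized, whose null law is free of the outcome covariance. Among tests that use Wang and Kang's pivot, mrAR is asymptotically minimax, including the constant. The collapse begins at $\log\kappa\,\log L=\pi^2$. Below this threshold, with strong instruments, mrCLR is asymptotically minimax among all pivot-based tests and has worst-case efficiency $\cos^2\{\log\kappa\,\log L/(2\pi)\}$.

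## 1 Introduction

Two-sample Mendelian randomization (MR) infers the effect of an exposure on an outcome from two genetic association studies, with $L$ variants serving as instruments. Wang and Kang (2022) adapted the tests of Anderson and Rubin (1949), Kleibergen (2002) and Moreira (2003) to the summary statistics that such studies publish. Their tests, mrAR, mrK and mrCLR, control size with weak instruments and allow the variants to have different correlation matrices in the two studies. They recommend mrCLR, in line with their simulations and with the near-optimality of its one-sample counterpart (Andrews et al., 2006). Patel et al. (2023) use the same construction with genetic factors as instruments.

This paper asks how far the power of such tests can be improved. At the null of no effect, all three tests reduce the outcome study to a vector of decorrelated z-scores, whose null law does not depend on that study's covariance matrix. This reduction is attractive because a study could release the vector and withhold its correlation matrix, and the tests would remain exact. There are many other ways to decorrelate (Kessy et al., 2018), and many nonlinear statistics with the same property. We study all of them together.

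Work in econometrics shows that the classical optimality theory depends on Kronecker product covariance, which here means that the two covariance matrices are proportional. Otherwise the efficient score involves both matrices (Kleibergen, 2005; Moreira and Moreira, 2019), so some loss from separate standardization is expected. Andrews (2016) and Moreira et al. (2026) found severe power losses for score and conditional quasi-likelihood ratio tests under general covariances. Those results concern tests built from Anderson–Rubin and score statistics, and the score test has no such loss in our setting. In matrix analysis, the symmetric square root and the Cholesky factor are known to amplify relative perturbations by a factor of order $\log L$ (Mathias, 1997; Edelman and Mascarenhas, 1995). The underlying phenomenon goes back to McIntosh (1972), Kahan (1973) and Pokrzywa (1981). Such perturbation bounds do not say what an arbitrary test can learn from the standardized data.

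Our main contribution is a lower bound on detection that is polynomial in $L$ and holds for every pivot and every test based on it (Theorem 1). For Wang and Kang's pivot we find the exact limiting minimax power, which is that of mrAR (Theorem 2). We also locate the amount of mismatch at which the loss becomes total, and show that below it mrCLR is asymptotically minimax among pivot-based tests when instruments are strong (Theorem 3). These are worst-case results as $L\to\infty$, and the unfavorable designs are ill-conditioned. We close with examples and recommendations. Proofs are in the Appendix.

## 2 Setup and Results

### 2.1 Review: Summary Data and the Three Tests

Let $\widehat\gamma,\widehat\Gamma\in\mathbb R^L$ be the estimated instrument–exposure and instrument–outcome associations. We use the model of Wang and Kang (2022), treating the covariances as known.

**Assumption 1.** The estimates $\widehat\gamma\sim N(\gamma,\Sigma_\gamma)$ and $\widehat\Gamma\sim N(\beta\gamma,\Sigma_\Gamma)$ are independent, and $\Sigma_\gamma,\Sigma_\Gamma$ are positive definite.

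We test $H_0:\beta=0$ at a fixed level $\alpha\in(0,1)$. At this null, Wang and Kang's statistics are
$$S=\Sigma_\Gamma^{-1/2}\widehat\Gamma,\qquad R=\Sigma_\gamma^{-1/2}\widehat\gamma,$$
with symmetric square roots. Let $Q_S=S^TS$, $Q_{SR}=S^TR$ and $Q_R=R^TR$. Then
$$T_{\rm mrAR}=Q_S,\qquad T_{\rm mrK}=\frac{Q_{SR}^2}{Q_R},\qquad T_{\rm mrCLR}=\frac12\Big[Q_S-Q_R+\big\{(Q_S-Q_R)^2+4Q_{SR}^2\big\}^{1/2}\Big].$$
Each test rejects when its statistic exceeds the $1-\alpha$ null quantile given $R$.

Call $(\gamma,\Sigma_\Gamma,\Sigma_\gamma)$ a *design*. We use three quantities.

- The *mismatch* is the ratio of the largest to the smallest eigenvalue of $\Sigma_\gamma\Sigma_\Gamma^{-1}$. It equals one exactly when the covariances are proportional.
- The *strength* is $\gamma^T\Sigma_\gamma^{-1}\gamma/L$, the expected first-stage F statistic minus one.
- The *signal* is $\theta=|\beta|(\gamma^T\Sigma_\Gamma^{-1}\gamma)^{1/2}$. For given effects, $\theta^2$ is proportional to the outcome sample size.

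For a test $\varphi$, let $\mathcal P(\varphi)$ be the infimum of its power over all designs with mismatch at most $\kappa$ and strength at least $r>0$, and over both values of $\beta$ with signal $\theta$. Unless stated otherwise, $\kappa$, $r$ and $\theta$ may depend on $L$, and limits are as $L\to\infty$.

Two benchmarks are useful. Let $\Phi$ be the standard normal distribution function, let $z_q=\Phi^{-1}(q)$, and put
$$\Pi(\theta)=P\{|N(\theta,1)|>z_{1-\alpha/2}\}.$$
By the Neyman–Pearson lemma, no level-$\alpha$ test has power above $\Pi(\theta)$ on average over the two signs of $\beta$. The score, or inverse-variance weighted, statistic (Kleibergen, 2005; Burgess et al., 2016)
$$\frac{(\widehat\gamma^T\Sigma_\Gamma^{-1}\widehat\Gamma)^2}{\widehat\gamma^T\Sigma_\Gamma^{-1}\widehat\gamma}\tag{1}$$
is exactly $\chi^2_1$ under $H_0$. For fixed $\theta$ and $r/\kappa\to\infty$, its worst-case power tends to $\Pi(\theta)$, because
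$$E\|\Sigma_\Gamma^{-1/2}(\widehat\gamma-\gamma)\|^2\le(\kappa/r)\|\Sigma_\Gamma^{-1/2}\gamma\|^2.$$
In contrast, $T_{\rm mrAR}$ is noncentral $\chi^2_L$ with noncentrality $\theta^2$. Hence
$$\mathcal P({\rm mrAR})\to\Phi(\tau-z_{1-\alpha})\quad\text{if }\theta^2/\sqrt{2L}\to\tau.\tag{2}$$

### 2.2 A Lower Bound for All Pivot-Based Tests

A *pivot* is a possibly randomized statistic $U=U(\widehat\Gamma,\Sigma_\Gamma)$ whose law $\nu$ under $H_0$ is the same for all $\Sigma_\Gamma$. It may take values in any measurable space, and it need not depend continuously on $\Sigma_\Gamma$. A *pivot-based test* is a test $\varphi(U,\widehat\gamma,\Sigma_\gamma)$ that has level $\alpha$ for every design.

Taking $U=S$ gives mrAR, mrK, mrCLR and every other valid test based on $(S,R)$. Other pivots include Cholesky residuals, a fixed number of standardized principal components, and versions of these with added noise.

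**Theorem 1.** *Suppose Assumption 1 holds, $\kappa>1$ is fixed, and $r$ is arbitrary. If $\theta^2=o(\sqrt{L/\log L})$, then*
$$\sup_\varphi\mathcal P(\varphi)\to\alpha,$$
*where the supremum is over all pivots and all tests based on them.*

Theorem 1 shows that a pivot-based test needs $\theta^2$ of order at least $\sqrt{L/\log L}$, however strong the instruments are. By (2), mrAR is within a factor of order $\sqrt{\log L}$ of this bound. With strong instruments, test (1) needs only $\theta^2$ of order one. The proof uses a single finite family of designs for all pivots, and it applies even if the test is told $\gamma$.

### 2.3 Minimaxity of mrAR

For the pivot $S$, the logarithmic gap disappears.

**Theorem 2.** *Suppose Assumption 1 holds, $\liminf\log\kappa\,\log L>\pi^2$, $r$ is arbitrary, and $\theta^2/\sqrt{2L}\to\tau\in[0,\infty)$. Over all level-$\alpha$ tests $\varphi(S,\widehat\gamma,\Sigma_\gamma)$,*
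$$\sup_\varphi\mathcal P(\varphi)\to\Phi(\tau-z_{1-\alpha}),$$
*and mrAR attains this limit. For mrK and mrCLR, $\limsup\mathcal P\le\alpha$.*

The condition on $\kappa$ holds for every fixed $\kappa>1$. In worst-case power, the usual ranking of the three tests is therefore reversed, and no other function of $S$ and $R$ improves on mrAR in the limit.

### 2.4 The Threshold at $\pi^2$

Let $\omega$ be the angle between $\Sigma_\Gamma^{-1/2}\gamma$ and $\Sigma_\gamma^{-1/2}\gamma$. The next lemma identifies $\cos^2\omega$ as the efficiency of mrK and mrCLR with strong instruments. Its second part is an integrated form of the classical perturbation bounds cited in Section 1.

**Lemma 1.** *Suppose Assumption 1 holds and $L\ge2$.*

*(a) Fix $\theta$. Along any sequence of designs whose strength diverges, with $L$ fixed or growing, the powers of mrK and mrCLR are $\Pi(\theta\cos\omega)+o(1)$.*

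*(b) If the mismatch is at most $\kappa$, then*
$$\omega\le\frac{\log\kappa}{2\pi}(\log L_*+4),\qquad L_*=\min\big\{L,\ 1+\log(\kappa\,{\rm cond}\,\Sigma_\gamma)\big\},$$
*where ${\rm cond}$ denotes the condition number.*

**Theorem 3.** *Suppose Assumption 1 holds and $\log\kappa\,\log L\to t<\infty$. Suprema are over all pivot-based tests.*

*(a) If $t\le\pi^2$, $\theta$ is fixed and $r\to\infty$, then*
$$\sup_\varphi\mathcal P(\varphi)\to\Pi\Big(\theta\cos\frac{t}{2\pi}\Big),$$
*and mrK and mrCLR attain this limit.*

*(b) If $t>\pi^2$ and $\theta^2\le L^c$ for a constant $c<(1-\pi^2/t)/2$, then $\sup_\varphi\mathcal P(\varphi)\to\alpha$ for any $r$.*

With strong instruments, the signal that a pivot-based test needs thus jumps from a constant to a power of $L$ as $t$ crosses $\pi^2$. In both regimes $\kappa\to1$, so the covariances become proportional uniformly over all directions.

## 3 Examples

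### 3.1 Uncorrelated or Well-Conditioned Instruments

Suppose the two covariances commute, as they do for uncorrelated variants. Then $\Sigma_\Gamma^{-1/2}\Sigma_\gamma^{1/2}$ is symmetric positive definite, and Kantorovich's inequality gives
$$\cos^2\omega\ge\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}$$
for every $L$. At $\kappa=2$ this exceeds $0.97$.

A bound on the condition number also prevents the collapse. Let $\lambda$ be the largest eigenvalue of $\Sigma_\Gamma$. Adding independent $N(0,I-\Sigma_\Gamma/\lambda)$ noise to $\widehat\Gamma/\sqrt\lambda$ gives a pivot with law $N(\beta\gamma/\sqrt\lambda,I)$. Its mean has squared length at least $\theta^2/{\rm cond}\,\Sigma_\Gamma$. Unbounded condition numbers are therefore necessary for Theorem 1.

### 3.2 Three Correlated Instruments

When the mismatch is large, three variants suffice for a nearly total loss. Let $\gamma\propto(1,-2,1)^T$ and
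$$\Sigma_\Gamma^{-1}\propto\begin{pmatrix}1&0.96&0\\0.96&1&0\\0&0&1\end{pmatrix},\qquad \Sigma_\gamma^{-1}\propto\begin{pmatrix}1&0&0\\0&1&0.96\\0&0.96&1\end{pmatrix}.$$
The square root of each $2\times2$ block has diagonal entries $0.8$ and off-diagonal entries $0.6$. The means of $S$ and $R$ are thus proportional to $(-0.4,-1,1)^T$ and $(1,-1,-0.4)^T$, and $\cos\omega=5/54$. At $\theta=2.8$ and $\alpha=0.05$, the limiting powers as the strength grows are $0.80$ for test (1), $0.64$ for mrAR, and $0.06$ for mrK and mrCLR.

## 4 Summary, Limitations, and Recommendations

Reducing the outcome study to a pivot preserves exact size for every covariance matrix. We have shown that, in the worst case, it costs a factor of at least order $\sqrt{L/\log L}$ in sample size for any fixed mismatch $\kappa>1$. The size results of Wang and Kang (2022) are unaffected.

Our results concern the null of no effect in the Gaussian model with arbitrary positive definite covariances. We do not claim that the least favorable designs resemble observed genetic correlation matrices. By Lemma 1(b), a small mismatch harms mrCLR with strong instruments only under severe ill-conditioning. We also leave open whether the logarithm in Theorem 1 can be removed and whether the exponent in Theorem 3(b) is sharp.

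For practice, Section 3.1 supports mrCLR when the variants are uncorrelated and the mismatch is moderate. With strongly correlated variants and two different correlation matrices, we suggest computing the angle between $\Sigma_\Gamma^{-1/2}\widehat\gamma$ and $\Sigma_\gamma^{-1/2}\widehat\gamma$. If it is not small, one should use a test that combines both matrices, such as (1) or the full-likelihood conditional test studied by Moreira et al. (2026). This choice does not involve $\widehat\Gamma$, so it leaves the size at $\beta=0$ unchanged.

## Appendix: Proofs

Throughout, $C$ is an absolute constant that may change between lines, and $\|\cdot\|$ is the Euclidean or operator norm. We use the sub-exponential norm $\|Y\|_{\psi_1}=\inf\{c>0:Ee^{|Y|/c}\le2\}$. It satisfies $\|\chi^2_d-d\|_{\psi_1}\le C\sqrt d$ (Vershynin, 2018). By Jensen's inequality, $Ee^{|Y|}\to1$ whenever $\|Y\|_{\psi_1}\to0$.

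### A.1 Proof of Lemma 1

(a) Diverging strength gives $\|R-ER\|/\|ER\|\to0$ and $Q_R/L\to\infty$ in probability. Given $R$, the statistic $T_{\rm mrK}$ is therefore noncentral $\chi_1^2$ with noncentrality $\theta^2\cos^2\omega+o_p(1)$.

The statistic $T_{\rm mrCLR}$ is the larger root of $u(u+Q_R-Q_S)=T_{\rm mrK}Q_R$, and $T_{\rm mrK}\le Q_S$. When $Q_S<Q_R$, it follows that
$$T_{\rm mrK}\le T_{\rm mrCLR}\le\frac{T_{\rm mrK}}{1-Q_S/Q_R};$$
compare Proposition 4 of Moreira et al. (2026). Since $Q_S=O_p(L)$, the two statistics differ by $o_p(1)$. The same bounds under $H_0$ show that the conditional critical value of mrCLR tends to $z_{1-\alpha/2}^2$.

(b) Rescaling $\Sigma_\Gamma$ does not change $\omega$. We may thus write $\Sigma_\Gamma^{-1}=X_0e^{2H}X_0$, where $X_0=\Sigma_\gamma^{-1/2}$ and $H$ is symmetric with $\|H\|\le(\log\kappa)/4$. For $s\in[0,1]$, put
$$X_s=(X_0e^{2sH}X_0)^{1/2},\qquad Z=\dot X_sX_s^{-1}.$$
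The vector $X_s\gamma$ has derivative $ZX_s\gamma$, so $\omega\le\sup_s\|Z\|$.

Let $A$ and $K$ be the symmetric and skew parts of $Z$. Differentiating $X_s^2$ gives $A=V^THV$, where $V=e^{sH}X_0X_s^{-1}$ is orthogonal. Hence $\|A\|\le(\log\kappa)/4$, and it suffices to show that
$$\|K\|\le\frac2\pi(\log L_*+2)\|A\|.$$

We use the following fact. If $a_1,\dots,a_L$ lie in an interval of length $\ell$, the matrix with entries $A_{jk}\sin(a_j-a_k)$ has norm at most $\min(1,\ell)\|A\|$. Indeed, it is the entrywise imaginary part of $DAD^*$ with $D={\rm diag}(e^{ia_j})$, and centering the $a_j$ makes $\|D-I\|\le\ell/2$.

The matrix $Z$ is similar to the symmetric matrix $X_s^{-1/2}\dot X_sX_s^{-1/2}$. It is therefore upper triangular in some real orthonormal basis, and in that basis $K_{jk}={\rm sign}(k-j)A_{jk}$. Let $\phi_l=(2l-1)\pi/L$. For integers $|m|<L$,
$${\rm sign}(m)=\frac1L\sum_{l=1}^L\cot(\phi_l/2)\sin(m\phi_l).$$
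For $m\ge1$ this follows by summing the identity $\cot(\phi/2)\sin m\phi=1+2\sum_{j=1}^{m-1}\cos j\phi+\cos m\phi$ over the $\phi_l$. Thus
$$\|K\|\le\frac{\|A\|}L\sum_{l=1}^L|\cot(\phi_l/2)|\le\frac{4\|A\|}\pi\sum_{l\le L/2}\frac1{2l-1}\le\frac2\pi(\log L+2)\|A\|.$$

Next, work in an eigenbasis of $X_s$, with eigenvalues $e^{a_j}$. There $K_{jk}=\tanh\{(a_j-a_k)/2\}A_{jk}$, and the $a_j$ lie in an interval of length $\ell=1+\log(\kappa\,{\rm cond}\,\Sigma_\gamma)$. Since $\tanh(a/2)=2\int_0^\infty\sin(au)/\sinh(\pi u)\,du$,
$$\|K\|\le2\|A\|\int_0^\infty\frac{\min(1,\ell u)}{\sinh\pi u}\,du\le\frac2\pi\Big(1+\log\coth\frac\pi{2\ell}\Big)\|A\|\le\frac2\pi(\log\ell+2)\|A\|.\qquad\square$$

### A.2 A Nearly Orthogonal Triangular Matrix

The next lemma is a variant of the examples of McIntosh (1972) and Kahan (1973). A matrix is *unit upper triangular* if it is upper triangular with ones on the diagonal. Coordinates of $\mathbb R^n$ are indexed by $0,\dots,n-1$.

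**Lemma 2.** *Let $1<\kappa\le2$, $0<\omega_0\le\pi/2$ and $\rho=\tanh(\pi\omega_0/\log\kappa)$. Let $n$ be even with $\rho-2\rho^n\ge1/2$. There are a unit upper triangular $T\in\mathbb R^{n\times n}$ with singular values in $[\kappa^{-1/4},\kappa^{1/4}]$ and a vector $x$ supported on the even coordinates such that $\|Tx\|=1$ and the following holds. If $Tx=p+z$, with $p$ supported on the even and $z$ on the odd coordinates, then*
$$\|p\|\le\frac{\cos\omega_0+2\rho^n}{\rho-2\rho^n},\qquad \|z\|_1\le\frac2{1-\rho}+4\sqrt n\,\rho^n.$$

*Proof.* On the unit disc, let
$$f(\zeta)=\exp\{\pi^{-1}\log\kappa\,\arctan\zeta\}=\sum_{k\ge0}f_k\zeta^k.$$
The coefficients are real, $f_0=1$, and $f(i\rho)=e^{i\omega_0}$. Since $|{\rm Re}\arctan\zeta|<\pi/4$, both $|f|$ and $1/|f|$ are at most $\kappa^{1/4}$.

Define $(\mathcal Tw)_j=\sum_kf_kw_{j+k}$ on $\ell^2$. This is the adjoint of multiplication by $f$ on the Hardy space, so $\mathcal T$ and its inverse have norm at most $\kappa^{1/4}$. The span of the first $n$ coordinates is invariant under $\mathcal T$. Let $T$ be the restriction to it.

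Let $w_j=(1-\rho^4)^{1/2}(i\rho)^j$, so that $\mathcal Tw=e^{i\omega_0}w$. The real part of $w$ is supported on even coordinates and has norm $1$. The imaginary part is supported on odd coordinates, has norm $\rho$, and has $\ell^1$ norm at most $1/(1-\rho)$. Let $x^0$ be ${\rm Re}\,w$ truncated to its first $n$ coordinates. The omitted tail has norm $\rho^n$, so
$$\|Tx^0-(\cos\omega_0\,{\rm Re}\,w-\sin\omega_0\,{\rm Im}\,w)\|\le2\rho^n.$$
In particular $\|Tx^0\|\ge\rho-2\rho^n$. The vector $x=x^0/\|Tx^0\|$ satisfies both bounds. $\square$

Since $\tanh u\le\exp(-2e^{-2u})$, we also have
$$\rho^n\le\exp\big(-2n\,e^{-2\pi\omega_0/\log\kappa}\big).\tag{3}$$

### A.3 A Bound for Arbitrarily Coupled Gaussian Vectors

Take $T$ from Lemma 2, with $n\le L$, and let $d=\lfloor L/n\rfloor$. Divide the first $nd$ coordinates of $\mathbb R^L$ into consecutive blocks $0,\dots,n-1$ of size $d$. Independently for each $j$, let $e_{j,1},\dots,e_{j,d}$ be the standard basis vectors of block $j$, in uniformly random order and with independent uniform signs. Put
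$$h=I+\sum_{a=1}^d\sum_{i<j}T_{ij}\,e_{i,a}e_{j,a}^T.$$
This matrix is unit upper triangular. It is orthogonally similar to a direct sum of $d$ copies of $T$ and an identity matrix, so its singular values lie in $[\kappa^{-1/4},\kappa^{1/4}]$.

For $y\in\mathbb R^n$, let $W(y)$ be the $L\times d$ matrix with columns $\sum_jy_je_{j,a}$. Then
$$W(y)^TW(y)=\|y\|^2I_d,\qquad hW(y)=W(Ty).$$
Define a second copy $e'_{j,a}$, $h'$, $W'$ by keeping the even blocks and redrawing the odd blocks independently. We call the collection $(e_{j,a},e'_{j,a})_j$ *strand* $a$.

Let $G$ be the group of unit upper triangular $L\times L$ matrices. It is nilpotent, hence amenable as a discrete group. It therefore has the Følner property (Paterson, 1988): for each finite $G_0\subset G$ and $\delta>0$, some finite nonempty $\mathcal F\subset G$ satisfies $|g\mathcal F\triangle\mathcal F|\le\delta|\mathcal F|$ for all $g\in G_0$. Averaging over such sets is the device behind the Hunt–Stein theorem.

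**Lemma 3.** *There is a finite set $\mathcal F\subset G$ with the following property. Let $b$ be uniform on $\mathcal F$ and independent of the strands. Let $(\xi_g,\xi'_g)_{g\in G}$ be independent of $b$ and the strands, with each $\xi_g$ and $\xi'_g$ distributed as $N(0,I_L)$ and with any joint law. Suppose $\|y\|,\|y'\|\le1$ and $y_jy'_j=0$ for all even $j$. Then*
$$D(y,y')=\big\langle W(y)^T\xi_{hb},\,W'(y')^T\xi'_{h'b}\big\rangle$$
*satisfies*
$$\|D(y,y')\|_{\psi_1}\le C\sqrt d\,\big(1+\min\{\log n,\ \|y\|_1\|y'\|_1\}\big).$$

*Proof.* **Step 1: reduction to a single cut.** Consider sums
$$D_*=\sum_{a\in\mathcal A}(f_a^T\xi_{hb})(f_a'^T\xi'_{h'b})$$
of the following two kinds. Each comes with a set $\mathcal K$ of coordinates.

(i) Let $I,J$ be sets of block indices with $\max I<\min J$ and with $y_I,y'_J\ne0$. The set $\mathcal K$ is the union of the blocks up to $\max I$, and $\mathcal A$ contains all strands. We take
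$$f_a=\sum_{i\in I}y_ie_{i,a}/\|y_I\|,\qquad f'_a=\sum_{j\in J}y'_je'_{j,a}/\|y'_J\|.$$

(ii) Let $j$ be odd. The set $\mathcal K$ consists of the blocks before $j$ and a fixed subset of block $j$. We take $f_a=e_{j,a}$ and $f'_a=e'_{j,a}$. The set $\mathcal A$ contains the strands for which $f_a$ is supported in $\mathcal K$ and $f'_a$ is not.

Steps 2–4 show that $\|D_*\|_{\psi_1}\le C\sqrt d$. By symmetry, the same holds with primed and unprimed objects exchanged. We first deduce the lemma from this bound. Expand
$$D(y,y')=\sum_{i,j}y_iy'_j\sum_{a=1}^d(e_{i,a}^T\xi_{hb})(e_{j,a}'^T\xi'_{h'b}).$$

Partition the pairs $i\ne j$ into rectangles $I\times J$ with $I$ entirely before or entirely after $J$. Their total contribution has norm at most $C\sqrt d\sum\|y_I\|\|y'_J\|$. With singletons, the sum is at most $\|y\|_1\|y'\|_1$. With sibling dyadic intervals, it is at most $\lceil\log_2n\rceil$, by the Cauchy–Schwarz inequality at each level.

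The terms with $i=j$ occur only for odd $j$, and their weights satisfy $\sum_j|y_jy'_j|\le1$. Fix an odd $j$. The sum over strands with $e_{j,a}\ne\pm e'_{j,a}$ is four times the average of the sums of kind (ii) over all subsets of block $j$, so it has norm at most $C\sqrt d$.

The number $N_0$ of remaining strands is the number of fixed points of a uniform permutation, so $E2^{N_0}\le e$. Given the strands, their sum $D_0$ is bounded in absolute value by the average of two $\chi^2_{N_0}$ variables. Hence $Ee^{|D_0|/4}\le E2^{N_0/2}\le e$, and $\|D_0\|_{\psi_1}\le C$. This completes the reduction.

**Step 2: reconnecting strands across the cut.** In both cases, all strands in $\mathcal A$ have the same pattern of vectors inside and outside $\mathcal K$. Let $B=(\varepsilon,\sigma)$ consist of uniform signs $(\varepsilon_a)_{a\in\mathcal A}$ and an independent uniform permutation $\sigma$ of $\mathcal A$. For $a\in\mathcal A$, replace each vector of strand $a$ that lies outside $\mathcal K$ by $\varepsilon_a$ times the corresponding vector of strand $\sigma a$.

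For each $B$, this is a bijection on the configurations with a given $\mathcal A$. It therefore preserves the law of the strands. We condition on the original configuration and write $h_B,h'_B$ for the matrices after the replacement.

These matrices are block upper triangular with respect to $(\mathcal K,\mathcal K^c)$. Their two diagonal blocks do not depend on $B$, because the parts of the strands outside $\mathcal K$ are only relabeled and multiplied by signs. Hence
$$h'_Bh_B^{-1}=g_0m_B,$$
where $g_0\in G$ does not depend on $B$, and $m_B\in G$ differs from $I$ only on $\mathcal K\times\mathcal K^c$. In particular, the matrices $m_B$ commute with one another.

Using the vectors $f_a,f'_a$ of the original configuration, put $u_a(g)=f_a^T\xi_g$ and $w_a(g)=f_a'^T\xi'_{g_0g}$. Then $D_*$ becomes
$$D_*=\sum_{a\in\mathcal A}\varepsilon_a\,u_a(h_Bb)\,w_{\sigma a}(m_Bh_Bb).$$
For each $g$, each of the vectors $(u_a(g))_a$ and $(w_a(g))_a$ is standard normal.

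Only finitely many matrices $h_B$ and $m_B$ arise over all cuts and configurations. Choose $\mathcal F$ to have the Følner property for these matrices with $\delta=2^{-d-1}$.

**Step 3: a product bound.** Let $\lambda=\pm1/(8\sqrt d)$, and write $\bar u=u\,1\{|u|\le d^{1/4}\}$ for real $u$. Define
$$P=\prod_{a\in\mathcal A}\big\{1+\lambda\varepsilon_a\,\bar u_a(h_Bb)\,\bar w_{\sigma a}(m_Bh_Bb)\big\}\in(0,2^d].$$
We claim that $EP\le3$. Replace $h_Bb$ by $b$, and then insert the indicator that $m_Bb\in\mathcal F$. By the choice of $\mathcal F$, these two changes alter the expectation by at most $2\delta2^d=1$.

Let $\mathcal H$ be the complex Hilbert space of square-summable families, indexed by $G$, of square-integrable random variables. For $A\subset\mathcal A$, define $X_A,Y_A\in\mathcal H$ by
$$X_A(g)=\frac{1\{g\in\mathcal F\}}{|\mathcal F|^{1/2}}\prod_{a\in A}\bar u_a(g),\qquad Y_A(g)=\frac{1\{g\in\mathcal F\}}{|\mathcal F|^{1/2}}\prod_{a\in A}\bar w_a(g).$$
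Both have norm at most one. The operators $(V_BY)(g)=Y(m_Bg)$ are commuting unitaries on $\mathcal H$. With $N=|\mathcal A|$, expanding the product gives
$$EP\le1+\sum_{k=0}^N|\lambda|^k|c_k|,\qquad c_k=E_B\sum_{|A|=k}\varepsilon^A\langle X_A,V_BY_{\sigma A}\rangle,$$
where $\varepsilon^A=\prod_{a\in A}\varepsilon_a$. We show that, for any vectors $X_A,Y_A$ and any commuting unitaries $V_B$,
$$|c_k|\le\binom Nk^{-1/2}\Big(\sum_{|A|=k}\|X_A\|^2\Big)^{1/2}\Big(\sum_{|A|=k}\|Y_A\|^2\Big)^{1/2}.\tag{4}$$

First suppose that each $V_B$ is a scalar of modulus one. The Cauchy–Schwarz inequality in $B$ and the orthogonality of the $\varepsilon^A$ give
$$|c_k|^2\le\sum_{|A|=k}E_\sigma|\langle X_A,Y_{\sigma A}\rangle|^2.$$
Since $\sigma A$ is a uniform subset of size $k$, this implies (4).

If the $V_B$ have finite joint spectrum, apply the scalar case on each joint eigenspace and sum by Cauchy–Schwarz. By the spectral theorem, any finite family of commuting unitaries is a norm limit of commuting families with finite joint spectrum. This proves (4).

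In our case, (4) gives $|c_k|\le\binom Nk^{1/2}\le d^{k/2}$. Thus $EP\le1+\sum_{k\ge0}8^{-k}\le3$.

**Step 4: the exponential moment.** Let $\Psi(u)=\min\{u^2/(8\sqrt d),\,u^4/(8d)\}$. For real $u,w$ and a sign $\varepsilon$,
$$\lambda\varepsilon uw\le\log(1+\lambda\varepsilon\bar u\bar w)+\Psi(u)+\Psi(w).$$
When $|u|,|w|\le d^{1/4}$, this follows from $s\le\log(1+s)+s^2$ for $|s|\le1/8$. Otherwise it follows from $|uw|\le\max(u^2,w^2)$.

For standard normal $u$, we have $Ee^{2\Psi(u)}\le1+E(u^4e^{u^2/4})/(4d)\le1+C/d$. Hölder's inequality with exponents $2,4,4$ now gives
$$Ee^{\lambda D_*/2}\le(EP)^{1/2}(1+C/d)^{N/2}\le C.$$
This holds for both signs of $\lambda$ and for every original configuration. Hence $\|D_*\|_{\psi_1}\le C\sqrt d$. $\square$

### A.4 Proof of Theorem 1

The constant test has power $\alpha$, so only an upper bound is needed. Decreasing $\kappa$ shrinks the class of designs, so we may assume $\kappa\le2$. We use the second-moment method (Ingster and Suslina, 2003).

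Take $T,x,p,z$ from Lemma 2 and $h,W,b$ from Section A.3. Let $v$ be independent of these and uniform on $\{\pm d^{-1/2}\}^d$. Consider the random design
$$\gamma=b^{-1}W(x)v,\qquad\Sigma_\gamma^{-1}=\frac{rL}{\|x\|^2}\,b^Tb,\qquad\Sigma_\Gamma^{-1}=(hb)^T(hb).\tag{5}$$
It has strength $r$ and mismatch at most $\kappa$. Moreover, $hb\widehat\Gamma\sim N(\beta W(p+z)v,I)$, so the signal is $|\beta|$. Let $\beta=\pm\theta$.

Fix a pivot-based test, and let $\bar\varphi(U)$ be its average over $\widehat\gamma$. The function $\bar\varphi$ depends on the design only through $(\gamma,\Sigma_\gamma)$. Since $x$ is supported on even coordinates, $\bar\varphi$ does not depend on the odd blocks. The level condition gives $\int\bar\varphi\,d\nu\le\alpha$.

Draw $U\sim\nu$ independently of $b$, $v$ and the strands. Given $U$, draw the vectors $\xi_g$ and $\xi'_g$ independently, each from the null conditional law of $g\widehat\Gamma$ given $U$ when $\Sigma_\Gamma^{-1}=g^Tg$. Only finitely many $g$ are needed. Because $U$ is a pivot, each of these vectors is marginally $N(0,I)$, and Lemma 3 applies.

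When $\Sigma_\Gamma^{-1}=g^Tg$ and $g\widehat\Gamma\sim N(\mu,I)$, the density of $U$ with respect to $\nu$ is
$$\Lambda_g(\mu)=E\big\{\exp(\mu^T\xi_g-\|\mu\|^2/2)\mid U\big\}.$$
Let $\bar\Lambda_y$ be the average of $\Lambda_{hb}(\beta W(y)v)$ over the odd blocks. The average power under (5) is $E(\bar\varphi\bar\Lambda_{p+z})$.

For $y,y'$ of norm at most one, put $\eta=W(y)^T\xi_{hb}$ and $\eta'=W'(y')^T\xi'_{h'b}$. Their marginal laws are $N(0,\|y\|^2I_d)$ and $N(0,\|y'\|^2I_d)$. Using conditional independence given $U$ and then averaging over $v$, we obtain
$$E(\bar\Lambda_y\bar\Lambda_{y'})=E\Big[e^{-\theta^2(\|y\|^2+\|y'\|^2)/2}\prod_{a=1}^d\cosh\frac{\theta(\eta_a+\eta'_a)}{\sqrt d}\Big].\tag{6}$$
Since $\cosh u\le e^{u^2/2}$, the integrand is at most $\exp(\theta^2Y/d)$, where
$$Y=\tfrac12(\|\eta\|^2-d\|y\|^2)+\tfrac12(\|\eta'\|^2-d\|y'\|^2)+D(y,y').\tag{7}$$

Take $y=y'=z$ and let $\ell=1+\min\{\log n,\|z\|_1^2\}$. Lemma 3 gives $\|Y\|_{\psi_1}\le C\ell\sqrt d$. As $E\bar\Lambda_z=1$, it follows that $E(\bar\Lambda_z-1)^2\to0$ whenever $\theta^2\ell/\sqrt d\to0$.

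Changing the mean from $\beta W(p+z)v$ to $\beta W(z)v$ changes the law by at most $\theta\|p\|$ in total variation. Thus, uniformly over pivot-based tests,
$$\mathcal P(\varphi)\le\alpha+\theta\|p\|+o(1)\quad\text{whenever }\theta^2\ell/\sqrt d\to0.\tag{8}$$

For fixed $\kappa$, take $\omega_0=\pi/2$, so that $\rho$ is a constant in $(0.9,1)$. Let $n$ be the smallest even integer with $\rho^n\le1/L$. Then $n=O(\log L)$ and $1/d=O(\log L/L)$. Lemma 2 gives $\|p\|=O(1/L)$ and $\ell=O(1)$. The theorem follows from (8). $\square$

### A.5 Proof of Theorem 2

By (2), only upper bounds are needed, and we may assume $\kappa\le2$. Apply Lemma 2 with $\omega_0=\pi/2$ and $n=2\lfloor L/(2\log L)\rfloor$. The hypothesis on $\kappa$ and (3) give $\|p\|\le1/L$ for large $L$.

Replace each odd coordinate $j$ of $\mathbb R^n$ by $q_j=\lfloor(L-n)z_j^2\rfloor+1$ consecutive coordinates, and keep the even coordinates. This uses at most $L$ coordinates, and we append further ones to reach $L$. For $\varepsilon\in\{\pm1\}^L$, define an isometry $\iota_\varepsilon:\mathbb R^n\to\mathbb R^L$ as follows. It sends each even basis vector to its copy. It sends the odd basis vector $j$ to the vector with entries $\varepsilon_l/\sqrt{q_j}$ on the corresponding $q_j$ coordinates.

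The matrix $h_\varepsilon=I+\iota_\varepsilon(T-I)\iota_\varepsilon^T$ is unit upper triangular, with singular values in $[\kappa^{-1/4},\kappa^{1/4}]$. The vector $\bar x=\iota_\varepsilon x$ does not depend on $\varepsilon$. For $\Delta={\rm diag}(\delta,\delta^2,\dots,\delta^L)$ and $r'\ge r$, consider the designs
$$\gamma=\Delta^{-1}\bar x,\qquad\Sigma_\gamma^{-1}=\frac{r'L}{\|x\|^2}\Delta^2,\qquad\Sigma_\Gamma^{-1}=(h_\varepsilon\Delta)^T(h_\varepsilon\Delta).$$
They have strength $r'$, mismatch at most $\kappa$ and signal $|\beta|$. They share the same $(\gamma,\Sigma_\gamma)$.

Write $\Sigma_\Gamma^{-1/2}=Vh_\varepsilon\Delta$ with $V$ orthogonal. We claim that $V\to I$ as $\delta\to0$. Put $B=Vh_\varepsilon$. Since $B\Delta$ is symmetric positive definite, $B_{ii}>0$ and $B_{ij}=\delta^{i-j}B_{ji}\to0$ for $i>j$. Every limit point of $V=Bh_\varepsilon^{-1}$ is therefore orthogonal and upper triangular with nonnegative diagonal, and so equals $I$.

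Choose $\delta$ so that $\|V-I\|\le1/L$ for every $\varepsilon$. At $\beta=\theta$, the mean of $S$ is $\theta V\iota_\varepsilon(p+z)$. This is within $2\theta/L\to0$ of $\theta\iota_\varepsilon z$.

Now let $\varepsilon$ be uniform. The coordinates of $\theta\iota_\varepsilon z$ have independent symmetric signs and fixed magnitudes at most $a=\theta/\sqrt{L-n}$. This testing problem can be generated from that of testing $N(0,I)$ against the uniform mixture of $N(a\varepsilon,I)$, by shrinking each coordinate and adding independent noise to restore unit variance. It suffices to bound the power in the latter problem.

Here $La^4\to2\tau^2$. For $\xi\sim N(0,I_L)$, the log likelihood ratio is
$$\sum_{l=1}^L\Big\{\log\cosh(a\xi_l)-\frac{a^2}2\Big\}=\frac{a^2}2\sum_l(\xi_l^2-1)-\frac{a^4}{12}\sum_l\xi_l^4+o_p(1).$$
It converges in law to $N(-\tau^2/2,\tau^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power of any level-$\alpha$ test is at most $\Phi(\tau-z_{1-\alpha})+o(1)$.

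Finally, $ER$ is proportional to $\bar x$, which is orthogonal to $\iota_\varepsilon z$. Hence $|\cos\omega|\le2/L$. For each $L$, let $r'\to\infty$ and apply Lemma 1(a). The worst-case powers of mrK and mrCLR are then at most $\Pi(2\theta/L)$, which tends to $\alpha$. $\square$

### A.6 Proof of Theorem 3

(a) By Lemma 1, mrK and mrCLR satisfy $\liminf\mathcal P\ge\Pi\{\theta\cos(t/2\pi)\}$. If $t=0$, the matching upper bound is the benchmark $\Pi(\theta)$.

Suppose $t>0$. Fix $0<\omega_0<t/(2\pi)$ and $s\in(2\pi\omega_0/t,1)$. Use the designs (5) with $n=2\lceil L^s/2\rceil$. Then $\rho\to1$, and $\rho^n\to0$ by (3). Thus $\|p\|\le\cos\omega_0+o(1)$. Also $\log n/\sqrt d\to0$.

Let $y,y'\in\{p,p+z\}$. The difference $D(y,y')-D(p,p)$ is a sum of some of the terms $D(p,z)$, $D(z,p)$ and $D(z,z)$. Lemma 3 applies to each of them, so (7) gives $Y/d=D(p,p)/d+o_p(1)$. Since $0\le u^2/2-\log\cosh u\le u^4/12$, the logarithm of the integrand in (6) is
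$$\theta^2D(p,p)/d+o_p(1).$$

The integrand is at most $\exp\{\theta^2(\|\eta\|^2+\|\eta'\|^2)/d\}$, so it is bounded in $L^2$ for large $d$. By Cauchy–Schwarz, so is $\exp\{\theta^2D(p,p)/d\}$. Uniform integrability now gives
$$E(\bar\Lambda_y\bar\Lambda_{y'})=E\exp\{\theta^2D(p,p)/d\}+o(1)$$
for all four pairs $(y,y')$, along any sequence of pivots. Consequently $E(\bar\Lambda_{p+z}-\bar\Lambda_p)^2\to0$, and the average power is $E(\bar\varphi\bar\Lambda_p)+o(1)$.

For each design, $\bar\varphi(U)$ is a randomized level-$\alpha$ test of the hypothesis $hb\widehat\Gamma\sim N(0,I)$. Its average power against the two means $\pm\theta W(p)v$ is at most $\Pi(\theta\|p\|)$. Averaging over the sign of $\beta$ therefore gives
$$\limsup\,\sup_\varphi\mathcal P(\varphi)\le\Pi(\theta\cos\omega_0).$$
Let $\omega_0$ increase to $t/(2\pi)$.

(b) Choose $s<1$ with $\pi^2/t<s<1-2c$. Take $\omega_0=\pi/2$ and $n=2\lceil L^s/2\rceil$. By (3) and Lemma 2, $\|p\|$ decays faster than any power of $L$. Moreover,
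$$\theta^2\ell/\sqrt d=O\big(L^{c-(1-s)/2}\log L\big)\to0.$$
The result follows from (8). $\square$
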